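# Sharp Limits on Comparing Arbitrary Small Area Estimators from a Fixed-Size Cluster Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Small area estimators usually have to be compared on the survey that produced them. Dong and Li (2026) bound the bias of a cross-validated comparison and use the bound as a ranking threshold. We ask whether any other score could have a smaller threshold when each area is a stratum with $m$ sampled clusters and $k$ sampled households per cluster.

Suppose first that estimators may read a long auxiliary variable recorded on sampled clusters. For every probability-proportional-to-size design with cluster inclusion probabilities at most $1/4$, we construct two estimators for which the threshold is optimal up to a factor $1-O(k^{-1/3})$, however many areas there are.

Suppose next that whole clusters are drawn with replacement and only their counts are recorded. The threshold remains asymptotically optimal when $m$ and $k/m^{9/2}$ tend to infinity. For $m\ge9\sqrt k$, on the other hand, a corrected score has bias at most $6e^{-m/(9\sqrt k)}$.

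For estimators that treat areas separately and have errors of order $m^{-1/2}$, we locate the transition for a large fixed number of areas and $m\to\infty$. If $k/m$ is bounded, differences in mean squared error of any small multiple of $1/m$ can be resolved. If $k/m\to\infty$, there are pairs that no rule ranks appreciably better than a coin toss, even at differences almost equal to the threshold.

## 1 Introduction

Subnational estimates of health and development indicators often rest on a few sampled clusters per area. Small area estimation (SAE) offers many ways to stabilize them, from area-level and unit-level models to machine learning methods. These methods share no likelihood, and a census is rarely available to judge them. A general method of comparison must therefore work from one survey and assume little about the candidates.

Dong and Li (2026) propose such a method. They split the households of each cluster into folds and derive an adjusted cross-validation score. The difference of two scores is biased for the difference in conditional mean squared error (MSE). They bound the bias by a quantity $t_q$ and treat smaller score differences as inconclusive.

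The bound comes from the Cauchy–Schwarz inequality followed by two further inequalities, and it does not shrink as areas are added, so it looks conservative. The bias is described as unidentifiable because its formula involves the unknown prevalences. That does not rule out a better score.

In this paper, we prove lower bounds that apply to every score, including scores built with full knowledge of the two estimators. Each area is a stratum with $m$ sampled clusters and $k$ sampled households per cluster.

- **With an auxiliary variable.** If estimators may use a cluster-level auxiliary variable, the constant in $t_q$ is optimal as $k\to\infty$. This holds for every $m$ and every fixed-size probability-proportional-to-size (PPS) scheme with inclusion probabilities at most $1/4$ (Theorem 1).
- **With counts only.** For whole clusters drawn with replacement, the same conclusion holds when $m$ is large and $k\gg m^{9/2}$ (Theorem 2). The bias can instead be made exponentially small in $m/\sqrt k$ when that ratio is large (Theorem 3).
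- **With counts only and a fixed number of areas.** For estimators that treat areas separately and have errors of order $m^{-1/2}$, ranking passes from possible to impossible when $k/m$ becomes unbounded (Theorem 4).

The estimators in the lower bounds are artificial. They show what a model-agnostic method can guarantee, and do not imply that any two familiar models are hard to rank.

Section 2 describes the designs and the threshold. Section 3 reviews earlier work. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Motivating Example: Stratified Cluster Surveys

### 2.1 Survey Design

The 2024 Zambia Demographic and Health Survey, analyzed by Dong and Li, selects 545 clusters from 20 strata by PPS and takes 25 households from each. We study two idealizations of such a survey. In both, $M$ areas are sampled independently, each household has one binary response, and selection does not depend on the responses or auxiliary values.

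**Design P (PPS sampling with auxiliary data).** Cluster $c$ of an area has $N_c\ge k$ households. Exactly $m$ distinct clusters are selected, by any scheme with inclusion probabilities
$$\pi_c=mN_c\Big/\sum_{c'}N_{c'}\le 1/4 .$$
Systematic PPS sampling is included. Given the selected clusters, $k$ distinct households are taken from each with equal probabilities. Each cluster also has a real auxiliary vector, which is observed only if the cluster is selected. A population specifies all responses and auxiliary vectors.

**Design R (replacement sampling of counts).** Clusters have $k$ households, and $m$ clusters are drawn with replacement and fully enumerated. Only the number of positive responses in each is recorded. The cluster means $Y_{i1},\dots,Y_{im}$ of area $i$ are then independent draws from a distribution $P_i$ on $\{0,1/k,\dots,1\}$. We treat the frame as infinite, so that a population is any list $(P_1,\dots,P_M)$.

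### 2.2 Direct Estimation and the Threshold

In both designs the Hájek estimator $\hat\theta_i^w$ is the sample mean, and it is unbiased for the prevalence $\theta_i$. Write $\mathbb E_S$, $\operatorname{var}_S$ and $\operatorname{cov}_S$ for design moments in a fixed population, and put $V_i=\operatorname{var}_S(\hat\theta_i^w)$.

For estimators $\mathcal M_1,\mathcal M_2$ with values in $[0,1]^M$, and equal area weights, the target is
$$\Delta=\mathrm{MSE}^{\mathcal M_1}-\mathrm{MSE}^{\mathcal M_2}=\frac1M\sum_i\Delta_i,\qquad 
\Delta_i=\mathbb E_S\big[(\hat\theta_i^{\mathcal M_1}-\theta_i)^2-(\hat\theta_i^{\mathcal M_2}-\theta_i)^2\big].$$
The threshold of Dong and Li, with true design variances in place of plug-in estimates, is
$$t_q=\frac1M\sum_it_i,\qquad t_i=2\sqrt{2V_i\big\{\operatorname{var}_S(\hat\theta_i^{\mathcal M_1})+\operatorname{var}_S(\hat\theta_i^{\mathcal M_2})\big\}} .$$

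A bias of at most $t_q$ is always attainable. Put $g_i=\hat\theta_i^{\mathcal M_1}-\hat\theta_i^{\mathcal M_2}$ and
$$\hat\Delta_i^0=(\hat\theta_i^{\mathcal M_1}-\hat\theta_i^w)^2-(\hat\theta_i^{\mathcal M_2}-\hat\theta_i^w)^2 .$$
The inequalities used by Dong and Li give
$$\mathbb E_S\hat\Delta_i^0-\Delta_i=-2\operatorname{cov}_S(g_i,\hat\theta_i^w),\qquad |2\operatorname{cov}_S(g_i,\hat\theta_i^w)|\le t_i. \tag{1}$$

Their adjusted score is algebraically the mean squared distance from the training fits to the average held-out direct estimate. Their score difference therefore equals $\hat\Delta_i^0$ when the folds have equal size and removing a fold of households leaves both fits unchanged.

## 3 Current Approaches and Known Limits

Three lines of work bear on the question. The first estimates the covariance in (1), in the manner of a covariance penalty (Efron, 2004). Unbiased estimators of conditional MSE exist for smooth functions of Gaussian direct estimates with known variances (Rivest and Belmonte, 2000; Rao et al., 2018). For binomial data, which is Design R with $k=1$, Chen and Lei (2025) give an explicit risk estimate. Its bias is controlled by $2^{-m}$ times the $m$-th difference of the estimator. These results rely on a parametric sampling model.

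The second line splits the data. It includes Dong and Li (2026), the debiased design-based score of Kawano, Li and Parker (2026), and Gaussian data thinning (Kawano, Parker and Li, 2026). These papers develop and analyze particular scores.

The third line concerns impossibility. Halmos (1946) showed that unbiased estimation of a functional needs at least as many observations as its degree. This does not say how large the unavoidable bias is. Luo and Barber (2024) limit the power of comparisons that can only call the algorithms as black boxes. Nachum et al. (2025) prove minimax limits for cross-validation itself. We know of no earlier lower bound, valid for all scores, that matches $t_q$ in its constant.

Several of our tools are borrowed:

- Additive, polynomial and random-code secret sharing come from Benaloh and Leichter (1988), Shamir (1979) and Chen et al. (2007).
- Letting each group of a given size recover only its own message is the idea behind the ad hoc protocols of Beimel et al. (2017). Bogdanov et al. (2019) study related links between secret sharing and polynomial approximation.
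- Gaussian models that reproduce a design-based estimator are classical (see Little, 2004). Our discrete prior uses the Gaussian transform of the Curie–Weiss model (Ellis and Newman, 1978).
- The corrected score builds on sample amplification by repeating observations (Axelrod et al., 2020).

## 4 Limits on Comparing Small Area Estimators

### 4.1 Setup and Notation

A *score* $\hat\Delta$ is any bounded statistic, with no restriction on the size of the bound. A *rule* is any statistic that selects one of the two estimators. Both may be randomized, may depend on the design and on the definitions of the estimators, and may refit them any number of times.

The *bias ratio* $\lambda(\mathcal M_1,\mathcal M_2)$ is the infimum of all $\lambda\ge0$ for which some score satisfies
$$|\mathbb E_S\hat\Delta-\Delta|\le\lambda t_q\quad\text{in every population.}$$
By (1), the bias ratio never exceeds 1.

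For $0<\varepsilon<1/2$, a pair is *$\varepsilon$-unrankable* if for every rule there is a population in which
$$|\Delta|\ge(1-\varepsilon)t_q>0\qquad\text{and}\qquad \Pr(\text{the rule selects the worse estimator})\ge\tfrac12-\varepsilon .$$
Procedures that may answer "inconclusive" are covered by replacing that answer with a coin toss.

An estimator is *local* if its value in each area depends only on the sample from that area. Under Design R, estimators are assumed not to depend on the order of the draws within an area. The letter $C$ denotes an absolute constant, which may change from line to line.

### 4.2 Optimality of the Threshold

**Theorem 1 (Any fixed-size PPS design).** *Under Design P, for any $m,k,M\ge1$, there is a pair of local estimators, depending only on the auxiliary vectors of the sampled clusters, such that*
$$1-Ck^{-1/3}\le\lambda(\mathcal M_1,\mathcal M_2)\le1 .$$
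*If $k\ge C\varepsilon^{-6}$ and $M\ge C\varepsilon^{-4}$, the pair is $\varepsilon$-unrankable.*

To see the idea, write $\hat\theta_i^w-\frac12=h+\xi$, where $h=\theta_i-\frac12$ is the signal and $\xi$ is the sampling error. We draw the population so that $h$ and $\xi$ are essentially exchangeable given the observed responses.

The sampled clusters jointly encode a number $g$, which no proper subset of them can recover. Under one prior $g\approx h-\xi$, and under another $g\approx\xi-h$. The data have exactly the same law under the two priors. For the estimators $\frac12+g/2$ and $\frac12-g/2$, however, $\Delta_i$ is close to $-2h^2$ under the first prior and to $2h^2$ under the second. Meanwhile $t_i\approx2V_i$, and $h^2$ and $V_i$ have nearly equal averages over areas.

*Remark 1.* Splitting households within clusters leaves every cluster in every training set, so it does not change these estimators. Theorem 1 therefore applies both to the full-sample MSE and to the training MSE targeted by Dong and Li. For this pair, their score with equal folds attains the best bias ratio up to $Ck^{-1/3}$.

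### 4.3 Estimators That Use Only Cluster Counts

The auxiliary vectors in Theorem 1 have one coordinate for each set of $m$ clusters containing the given cluster. Records of that length are not needed. The cluster counts, which are also the input of a beta-binomial model, suffice once clusters are polynomially large.

**Theorem 2 (Counts only).** *For each $\varepsilon$ there is a $B$ with the following property. Under Design R with $m\ge B$ and $k\ge Bm^{9/2}$, there is a pair of local estimators with $\lambda(\mathcal M_1,\mathcal M_2)\ge1-\varepsilon$ for every $M\ge1$. The pair is $\varepsilon$-unrankable for every $M\ge C\varepsilon^{-4}$.*

These estimators are explicit. They require one polynomial interpolation per area.

### 4.4 A Corrected Score for Smaller Clusters

Some growth of $k$ with $m$ is needed in Theorem 2. With $r$ additional clusters, one could estimate the covariance in (1) by comparing fits on samples tilted toward high and low cluster means. Algorithm 1 imitates the additional clusters by duplication. It then cancels most of the resulting error by inclusion and exclusion.

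---

**Algorithm 1.** Corrected score for area $i$ under Design R.

**Require:** integers $r,J\ge1$ with $r^2\le m$ and $4Jr\le m$. The data of all other areas are held fixed.

1. For a list $y$ of $m+r$ cluster means, keep the first $m-r$ and arrange the rest in $r$ pairs. Independently in each pair $(y',y'')$, keep $y'$ with probability $\frac12\{1\pm(y'-y'')\}$, and otherwise keep $y''$. Let $g_\pm(y)$ be the mean of $g_i$ evaluated on the $m$ kept values. Put $F(y)=\{g_+(y)-g_-(y)\}/(2r)$.
2. Divide the $m+r$ positions into $J$ groups whose sizes differ by at most one.
3. To *stretch* a list by one, write its first entry at two uniformly chosen positions and its other entries, in order, at the remaining positions.
4. For each nonempty $I\subseteq\{1,\dots,J\}$, fill the groups from disjoint sets of draws. A group outside $I$ is filled directly. A group in $I$ receives $r$ fewer draws and is stretched $r$ times. This uses at most $m$ draws. Let $F_I$ be the mean of $F$ over the stretches.
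5. Return $\hat\Delta_i=\hat\Delta_i^0+2\sum_{I\ne\emptyset}(-1)^{|I|+1}F_I$.

---

**Theorem 3 (Bias of the corrected score).** *Under Design R, consider any pair of estimators, local or not, and let $G_i=\sup|g_i|\le1$. In every population,*
$$|\mathbb E_S\hat\Delta_i-\Delta_i|\le\frac{(r^2-1)G_i}{m^{3/2}}+\frac{2G_i}{r}\Big(\frac{3Jr\sqrt k}{m}\Big)^{J},\qquad |\hat\Delta_i-\hat\Delta_i^0|\le\frac{2^{J+1}G_i}{r}. \tag{2}$$
*In particular, if $m\ge9\sqrt k$, then $r=1$ and $J=\lfloor m/(3e\sqrt k)\rfloor$ give a bias of at most $6e^{-m/(9\sqrt k)}$.*

The populations behind Theorem 2 have $t_q$ of order $1/m$. By Theorem 3, a bias of that order is avoidable whenever $k=o(m^2/\log^2m)$.

### 4.5 The Transition at $k\asymp m$

A small bias helps only if the noise in the score averages out over the available areas. When the number of areas is large but fixed, the transition occurs much earlier, and the upper and lower bounds meet.

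**Theorem 4 (Ranking with a fixed number of areas).** *Under Design R, consider local estimators and populations that satisfy*
$$\max_iG_i\le A/\sqrt m,\qquad \mathrm{MSE}^{\mathcal M_1},\ \mathrm{MSE}^{\mathcal M_2}\le A^2/m. \tag{3}$$

*(a) For all $A,B,\varepsilon>0$ there are $m_0$ and $M_0$ with the following property. If $m\ge m_0$, $M\ge M_0$ and $k\le Bm$, then Algorithm 1 with $J=2$ and a suitable $r\asymp\sqrt m$ gives*
$$\Pr\Big(\Big|\frac1M\sum_i\hat\Delta_i-\Delta\Big|\ge\frac\varepsilon m\Big)\le\varepsilon$$
*for every pair and population satisfying (3).*

*(b) For each $\varepsilon$ there is an $A$, and for each $M\ge C\varepsilon^{-4}$ there is then a $B$, with the following property. If $m\ge B$ and $k\ge Bm$, some pair of local estimators is $\varepsilon$-unrankable. This remains true when attention is restricted to populations satisfying (3) and $|\Delta|\ge1/(20m)$.*

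Thus, in this class and as $m\to\infty$, a fixed number of areas can resolve each prescribed gap of order $1/m$ if and only if $k/m$ stays bounded. When $k/m\to\infty$, the unresolvable gap is essentially the whole threshold.

## 5 Discussion

For arbitrary estimators and sufficiently informative cluster records, the bias identified by Dong and Li is a feature of the data and not of their score. All the inequalities behind $t_q$ can be asymptotically tight at once. A smaller threshold must come from restricting the estimators, coarsening the records, or changing the design or the target. For example, under Design R, holding out a whole cluster gives an unbiased comparison of the estimators fitted on $m-1$ clusters.

Our results have several limitations. The lower-bound estimators are not asymptotically linear in the clusters, so the results do not settle the best threshold under linearization conditions. They use true design variances, and say nothing about posterior variances as plug-ins. They treat areas as strata, and do not cover districts with random sample sizes. The constants are not optimized, and we draw no numerical conclusion for the Zambia survey.

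One gap remains. When the number of areas and the variance of the score are unrestricted, the cluster size at which a bias of order $1/m$ becomes unavoidable lies between $m^2/\log^2m$ and $m^{9/2}$. We have not determined it.

## Appendix A: Proofs

We drop the area index when treating one area, and write $h=\theta-\frac12$ and $\xi=\hat\theta^w-\theta$. Expectation over both a prior and the design is written $\mathbb E$, and $\|\cdot\|$ is the corresponding $L^2$ norm. The operator $\mathbb E_S$ conditions on the population and on all variables used to generate it. The map $\operatorname{clip}_b$ is projection onto $[-b,b]$.

### A.1 A Reduction to Two Priors

**Condition 1 (Exchangeable signal and error).** Fix $\tau>0$ and $0<\delta\le1$. For each area there are priors $\Pi^+,\Pi^-$ on its population and a statistic $g\in[-1,1]$ of its sample. Under $\Pi^\pm$ there are identically distributed variables $H$ and $R$, with $H$ determined before sampling, such that $\mathbb EH^2=\tau^2$, $\mathbb EH^4\le4\tau^4$, and
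$$\|h-H\|\le\delta\tau,\qquad\|\xi-R\|\le\delta\tau,\qquad\|g\mp(H-R)\|\le\delta\tau .$$

**Lemma 1.** *Assume Condition 1, and let $\hat\theta^{\mathcal M_1}=\frac12+g/2$ and $\hat\theta^{\mathcal M_2}=\frac12-g/2$ in each area.*

*(a) If each area's data have the same law under both priors, then $\lambda(\mathcal M_1,\mathcal M_2)\ge1-18\delta$.*

*(b) Suppose that these laws are within $\delta/M$ in total variation, $\delta\le\varepsilon^2/250$ and $M\ge2500\,\varepsilon^{-4}$. Then the pair is $\varepsilon$-unrankable, even among populations with $|\Delta|\ge\tau^2$ and $M^{-1}\sum_ih_i^2\le3\tau^2/2$.*

*Proof.* Under $\Pi^\pm$ put $\rho=g\mp(h-\xi)$. Then $\|\rho\|\le3\delta\tau$, and $\|h\|,\|\xi\|\le2\tau$. Since $\mathbb E_S\xi=0$,
$$\Delta_i=-2h\,\mathbb E_Sg=\mp2h^2-2h\,\mathbb E_S\rho .$$
Also $t_i=2\sqrt{V_i\operatorname{var}_Sg}$ and $|\sqrt{\operatorname{var}_Sg}-\sqrt{V_i}|\le(\mathbb E_S\rho^2)^{1/2}$. The Cauchy–Schwarz inequality now gives
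$$\mathbb E|\Delta_i\pm2h^2|,\ \ \mathbb E|t_i-2V_i|\le12\delta\tau^2,\qquad \mathbb E|h^2-H^2|,\ \ \mathbb E|V_i-\mathbb E_SR^2|\le3\delta\tau^2 .$$

Both $H^2$ and $\mathbb E_SR^2$ have mean $\tau^2$ and variance at most $3\tau^4$. Draw the areas independently, all from $\Pi^+$ or all from $\Pi^-$. Each of the three variables $W\in\{\mp\Delta,\ t_q,\ 2M^{-1}\sum_ih_i^2\}$ then satisfies
$$|\mathbb EW-2\tau^2|\le18\delta\tau^2,\qquad\mathbb E|W-2\tau^2|\le(18\delta+4M^{-1/2})\tau^2. \tag{4}$$

(a) A score has the same mean under the two product priors, while the two means of $\Delta$ differ by at least $(4-36\delta)\tau^2$. If its bias is at most $\lambda t_q$ in every population, then $2\lambda(2+18\delta)\ge4-36\delta$. Hence $\lambda\ge1-18\delta$.

(b) By (4) and Markov's inequality, all three variables lie within $\varepsilon\tau^2$ of $2\tau^2$, except with prior probability at most $\varepsilon/2$. On that event the two side conditions hold, and
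$$\mp\Delta\ge(2-\varepsilon)\tau^2\ge(1-\varepsilon)t_q>0 .$$
The laws of the full data are within $\delta$ in total variation. Every rule therefore satisfies
$$\Pr{}^+(\text{select }\mathcal M_2)+\Pr{}^-(\text{select }\mathcal M_1)\ge1-\delta .$$
Under one of the priors, the event holds and the rule errs with probability at least $(1-\delta)/2-\varepsilon/2\ge\frac12-\varepsilon$. Some population in the event has an error probability at least this large. ∎

### A.2 Proof of Theorem 1

*Latent values.* Put $w_c=\frac12-\pi_c\in[\frac14,\frac12]$. Let $x_c=\mu+\nu_c$, where $\mu\sim N(0,2/m)$ and the $\nu_c\sim N(0,1/w_c)$ are independent. Define
$$a=\sum_c\pi_cx_c,\qquad X_U=\sum_{c\in U}x_c\quad\text{for each set $U$ of $m$ clusters.}$$
Because $\sum_c\pi_c=m$, we have $m/2+\sum_{c\in U}w_c=\sum_{c\notin U}\pi_c$. Writing $x_U=(x_c)_{c\in U}$, we obtain
$$\mathbb E(a\mid x_U)=\sum_{c\in U}\pi_cx_c+\Big(\sum_{c\notin U}\pi_c\Big)\frac{\sum_{c\in U}w_cx_c}{m/2+\sum_{c\in U}w_c}=\frac{X_U}2 .$$
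Consequently,
$$2a-X_U\text{ is a centered Gaussian variable independent of }x_U. \tag{5}$$
In particular, $X_U-a$ has the same law as $a$.

We have $\operatorname{var}(a)=2m+\sum_c\pi_c^2/w_c\in[2m,3m]$. Put $\tau^2=k^{-1/3}/m$, and choose $\sigma>0$ so that $H=\sigma a/m$ has variance $\tau^2$. Then $\sigma^2\le k^{-1/3}/2$. With $S$ the set of sampled clusters, put $R=\sigma(X_S-a)/m$. Both $H$ and $R$ have law $N(0,\tau^2)$.

*Responses.* Given the latent values, let the responses be independent. Those in cluster $c$ are Bernoulli with mean
$$\tfrac12+\tfrac12\sin(2\sigma x_c)=\tfrac12+\sigma x_c+f(x_c).$$
Here $f$ is odd and $|f(x)|\le\sigma^3|x|^3$. Each $x_c$ has variance between 2 and 6, and distinct $x_c$ have correlation at most $1/m$.

Gebelein's inequality states that square-integrable functions of two jointly Gaussian variables have absolute correlation no larger than that of the variables. Hence
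$$\Big\|\sum_c\alpha_cf(x_c)\Big\|^2\le C\sigma^6/m\qquad\text{whenever }0\le\alpha_c\le1/m,\ \ \sum_c\alpha_c=1 .$$
Apply this with $\alpha_c=\pi_c/m$ and, conditionally on $S$, with $\alpha_c=1\{c\in S\}/m$. The Bernoulli noise contributes variance at most $1/(4km)$ to each of $\theta$ and $\hat\theta^w$. Therefore
$$\|h-H\|+\|\xi-R\|\le C(\sigma^3+k^{-1/2})m^{-1/2}\le Ck^{-1/3}\tau .$$

*Auxiliary vectors.* Under $\Pi^\pm$, assign to each set $U$ of $m$ clusters the message $\pm(2a-X_U)$. Map the message into $(0,1)$ by the standard normal distribution function. Split the result into $m$ shares in $[0,1)$, uniformly subject to having that sum modulo 1, and give one share to each member of $U$. Do this independently for each $U$. The auxiliary vector of a cluster lists its shares.

Fix $S$. Every $U\ne S$ has an unsampled member, so its observed shares are uniform and independent of all latent values and all other observations. The shares for $U=S$ depend only on its message. The observed responses depend on the latent values only through $x_S$. By (5), the data have the same law under both priors.

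*Estimators.* The sample determines its own message. We can therefore use the statistic $g=\operatorname{clip}_1(\sigma\cdot\text{message}/m)$, which equals $\operatorname{clip}_1\{\pm(H-R)\}$ under $\Pi^\pm$. Since $|\operatorname{clip}_1(u)-u|\le|u|^3$,
$$\|g\mp(H-R)\|\le C\tau^3\le Ck^{-1/3}\tau .$$
Condition 1 holds with $\delta=Ck^{-1/3}$ whenever this number is at most 1. Otherwise the claims are trivial after enlarging $C$. Lemma 1 and (1) complete the proof. ∎

### A.3 Populations of Counts

Theorems 2 and 4(b) share the following construction. We work along a sequence with $m,k\to\infty$.

Draw $a\in\mathbb Z$ with probability proportional to $w(a)=e^{-a^2/m}\cosh^m(a/m)$. Given $a$, a random cluster has a *class* $x\in\{-1,1\}$ with probability proportional to $e^{ax/m}$. Let $x_1,\dots,x_m$ be the sampled classes, and put
$$X=\sum_jx_j,\qquad a^+=a,\qquad a^-=X-a .$$
The joint probability of $(a,x_1,\dots,x_m)$ is proportional to $\exp\{a(X-a)/m\}$. Hence
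$$(x_1,\dots,x_m,a^+)\ \text{ and }\ (x_1,\dots,x_m,a^-)\ \text{ have exactly the same law.} \tag{6}$$

The function $z\mapsto w(z\sqrt m)$ is at most $e^{-z^2/2}$ and converges to it locally uniformly. So $a/\sqrt m$ converges in law, with all moments, to $N(0,1)$. By the central limit theorem given $a$, the variable $X/\sqrt m$ converges in law to $N(0,2)$.

Each cluster also has a *tag* $v\in\{1,\dots,T\}$, where $T=o(k)$, and an independent fair sign $s$. The two priors will differ only in how tags are generated. Put $k_1=\lceil3k/4\rceil$ and $k_{-1}=k-k_1$, and let the cluster's count be $k_x+sv$. For large $k$, this lies in $\{0,\dots,k\}$ and determines $(x,s,v)$.

**Lemma 2.** *For each $\delta\in(0,1]$ there are $A\ge1$ and $\eta>0$ with the following property. Suppose that a statistic $\hat a$ satisfies*
$$\limsup\Pr(|\hat a-a^\pm|>\eta\sqrt m)<\eta\quad\text{under }\Pi^\pm .$$
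*Then Condition 1 eventually holds, with $|g|\le A/\sqrt m$ and $m\tau^2\to1/16$.*

*Proof.* Let $\beta=k_1/k-\frac12$, so that $\beta\to\frac14$. Take
$$H=\beta a^+/m,\qquad R=\beta a^-/m,\qquad g=\operatorname{clip}_{A/\sqrt m}\{\beta(2\hat a-X)/m\}.$$
By (6), $H$ and $R$ have the same law. With $\tau^2=\mathbb EH^2$, we have $m\tau^2\to1/16$ and $\mathbb EH^4/\tau^4\to3$.

Since $h=\beta\tanh(a/m)$, we have $\|h-H\|=O(m^{-3/2})$. Next,
$$\xi-R=H-h+(km)^{-1}\sum_js_jv_j ,$$
and the last term has norm at most $T/(k\sqrt m)=o(\tau)$.

Finally, $\beta(2a^\pm-X)/m=\pm(H-R)$. Clipping is 1-Lipschitz and $|\operatorname{clip}_A(u)-u|\le u^2/A$. So eventually
$$\sqrt m\,\|g\mp(H-R)\|\le C/A+\eta+2A\sqrt\eta .$$
Choose $A$ large and then $\eta$ small. ∎

### A.4 Proof of Theorem 2

It suffices to show that the conclusions eventually hold along any sequence with $m\to\infty$ and $k/m^{9/2}\to\infty$. By Bertrand's postulate there are odd primes $p$ with $p/\sqrt m\to\infty$ and $p^9=o(k)$. Let $\mathbb F$ be the field with $p^5$ elements, and identify its additive group with $\mathbb Z_p\times\mathbb Z_p^4$.

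Put $\gamma=(a\bmod p,\gamma')\in\mathbb F$, with $\gamma'$ uniform. Let $Q_0$ be a uniform polynomial over $\mathbb F$ of degree at most $m-2$. The variables $a,\gamma',Q_0$ are independent. Define
$$Q^+(\omega)=\gamma\omega^{m-1}+Q_0(\omega),\qquad Q^-(\omega)=\omega^m-\gamma\omega^{m-1}+Q_0(\omega).$$
A cluster of class $x$ draws $u$ uniformly from $\mathbb Z_p^4$ and forms the point $\omega=(x,u)\in\mathbb F$. Under $\Pi^\pm$ its tag is $(u,Q^\pm(\omega))$. There are $T=p^9$ possible tags.

Condition on $a$ and on the sampled points $\omega_1,\dots,\omega_m$. If at most $m-1$ points are distinct, the values of $Q^\pm$ at the distinct points are independent and uniform under both priors.

If all $m$ points are distinct, observing the values is equivalent to observing their interpolating polynomial of degree at most $m-1$. The interpolant of $\omega^m$ is $\omega^m-\prod_j(\omega-\omega_j)$, whose coefficient of $\omega^{m-1}$ is $\sum_j\omega_j$. The observed coefficient of $\omega^{m-1}$ is therefore
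$$\gamma\ \text{ under }\Pi^+,\qquad \sum_j\omega_j-\gamma\ \text{ under }\Pi^- .$$
Its first coordinate is $a^\pm\bmod p$. Its other coordinates and all lower coefficients are independent and uniform. By (6), the data have exactly the same law under both priors.

Let $\hat a$ be the representative of that first coordinate in $(-p/2,p/2)$, and let $\hat a=0$ if two points coincide. Then
$$\Pr(\hat a\ne a^\pm)\le\frac{m^2}{2p^4}+\Pr(|a|>p/2)\to0 .$$
Lemmas 2 and 1, with $\delta=\varepsilon^2/250$, give both conclusions. ∎

### A.5 Proof of Theorem 3

Condition on the other areas. Then $g$ is a symmetric function of $m$ independent draws from $P$, with $|g|\le G$. Since $|F|\le G/r$, the second bound in (2) is immediate.

*Tilting.* Suppose first that $F$ is evaluated on $m+r$ independent draws. The value kept from a pair has density $1\pm(y-\theta)$ with respect to $P$. By symmetry of $g$,
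$$\int F\,dP^{m+r}=\frac1r\sum_{j\text{ odd}}\binom rjb_j,\qquad b_j=\int g\prod_{l\le j}(y_l-\theta)\,dP^m .$$
The term $j=1$ is $b_1=\int g\cdot(\hat\theta^w-\theta)\,dP^m$.

The products $\prod_{l\in L}(y_l-\theta)$ over distinct sets $L$ of size $j$ are orthogonal, and each has norm at most $2^{-j}$. Bessel's inequality gives $|b_j|\le G\,2^{-j}\binom mj^{-1/2}$. Also $\binom rj\binom mj^{-1/2}\le(r/\sqrt m)^j$. Since $r^2\le m$, the terms with $j\ge3$ contribute at most
$$\frac Gr\sum_{j\ge3}\Big(\frac r{2\sqrt m}\Big)^j\le\frac{r^2G}{4m^{3/2}} .$$
These terms are absent when $r=1$. In all cases, therefore,
$$2\Big|\int F\,dP^{m+r}-b_1\Big|\le\frac{(r^2-1)G}{m^{3/2}}. \tag{7}$$

*Stretching.* Stretching $\ell-1$ independent draws gives a law whose density with respect to $P^\ell$ is
$$\binom\ell2^{-1}\sum_{j<j'}\frac{1\{y_j=y_{j'}\}}{P(\{y_j\})}.$$
Each summand has conditional mean 1 given either of its arguments, so the summands are uncorrelated. Each has variance $|\operatorname{supp}P|-1\le k$. The $L^1$ distance from $P^\ell$ is thus at most $\sqrt{2k}/(\ell-1)$.

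Let group $j$ have size $\ell_j$, and let $Q_j$ be the law of $\ell_j-r$ independent draws after $r$ stretches. Since $4Jr\le m$, we have $\ell_j-r\ge m/(2J)$. Markov kernels contract the $L^1$ distance, so
$$\|P^{\ell_j}-Q_j\|_1\le\frac{r\sqrt{2k}}{\ell_j-r}\le\frac{3Jr\sqrt k}m .$$

*Cancellation.* The groups use disjoint draws. Expanding a product of signed measures gives
$$\int F\,dP^{m+r}-\sum_{I\ne\emptyset}(-1)^{|I|+1}\int F_I\,dP^m=\int F\,d\bigotimes_{j=1}^J(P^{\ell_j}-Q_j).$$
The right side is at most $(G/r)(3Jr\sqrt k/m)^J$ in absolute value. The conditional bias of $\hat\Delta_i^0$ is $-2b_1$. Combining these facts with (7), and averaging over the other areas, proves (2).

For the stated choice of $r$ and $J$, the bound is at most $2e^{-J}\le6e^{-m/(9\sqrt k)}$. ∎

### A.6 Proof of Theorem 4

**Part (a).** Choose $\gamma\in(0,\frac12]$ with $A(4\gamma^2+144\gamma B)\le\varepsilon/2$, and put $r=\lceil\gamma\sqrt m\rceil$. For large $m$ we have $r\le2\gamma\sqrt m$ and $8r\le m$. By (2), each $\hat\Delta_i$ has bias at most $\varepsilon/(2m)$, and $|\hat\Delta_i-\hat\Delta_i^0|\le8A/(\gamma m)$.

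We have $\hat\Delta_i^0=g_i(\hat\theta_i^{\mathcal M_1}+\hat\theta_i^{\mathcal M_2}-2\hat\theta_i^w)$ and $V_i\le1/(4m)$. So (3) gives
$$\frac1M\sum_i\mathbb E_S(\hat\Delta_i^0)^2\le\frac{3A^2(2A^2+1)}{m^2}.$$
For local estimators the $\hat\Delta_i$ are independent. Their average has variance at most $C'/(m^2M)$, where $C'$ depends only on $A$ and $\gamma$. Chebyshev's inequality proves (a).

**Part (b).** Let $\delta=\varepsilon^2/250$, and take $A$ and $\eta$ from Lemma 2. Fix $M\ge2500\,\varepsilon^{-4}$, and consider any sequence with $m\to\infty$ and $k/m\to\infty$. The tags will carry a bounded number of encrypted messages. Reading a message will require enough clusters of each class. Because the total is fixed, only one message will be readable.

*Messages.* Choose a step function $\kappa$ with finitely many jumps and $2^b$ values, such that $|\kappa(z)-z|\le\eta$ on an interval of standard normal probability greater than $1-\eta/2$. Identify its values with $\mathbb F_2^b$. For a grid $z_0<\dots<z_L$, define messages $\mu_1,\dots,\mu_L$ by
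$$\mu_l=\kappa(a/\sqrt m)\ \text{ under }\Pi^+,\qquad\mu_l=\kappa(z_l-a/\sqrt m)\ \text{ under }\Pi^- .$$

Let $l^*$ be the index, if there is one, with $z_{l^*-1}\le X/\sqrt m<z_{l^*}$. Then
$$\mu_{l^*}=\kappa(a^\pm/\sqrt m)\quad\text{under }\Pi^\pm, \tag{8}$$
unless $l^*$ is undefined or, under $\Pi^-$, the point $a^-/\sqrt m$ lies within one mesh width of a jump of $\kappa$. By the normal limits in Section A.3, we can fix a grid so wide and fine that these exceptions have total limiting probability below $\min(\eta/2,\delta/M)$.

*Identifiers.* Put $n_0=\lfloor\sqrt{km}\rfloor$, so that $m=o(n_0)$ and $n_0=o(k)$. Each cluster draws an identifier $u$ uniformly from $\{1,\dots,n_0\}$. Let $D_x$ be the number of distinct identifiers among the $(m+xX)/2$ sampled clusters of class $x$.

For $j\le m$, let $\psi(j)$ be the expected number of repeats in $j$ identifier draws. Its increments are at most $m/n_0=o(1)$. Redrawing one identifier changes $D_x$ by at most 1, and does so with probability at most $2m/n_0$. By the Efron–Stein inequality, the variance of $D_x$ given the classes is at most $m^2/n_0=o(m)$. With $d_0=m/2-\psi(\lfloor m/2\rfloor)\sim m/2$, it follows that
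$$D_x=d_0+xX/2+o_p(\sqrt m).$$

Define
$$d_{l,1}=\lfloor d_0+z_{l-1}\sqrt m/2\rfloor,\qquad d_{l,-1}=\lfloor d_0-z_l\sqrt m/2\rfloor .$$
The limit law of $X/\sqrt m$ has no atoms. So, on the event that $l^*$ is defined, both differences $D_x-d_{l^*,x}$ tend to $+\infty$ in probability. For each $l\ne l^*$, the smaller of the two differences $D_x-d_{l,x}$ tends to $-\infty$ in probability.

*Public vectors.* For each $(l,x,u)$ we fix a vector $\alpha_u^{l,x}\in\mathbb F_2^{d_{l,x}}$. Say that $(l,x)$ is *open* if the vectors indexed by the distinct sampled identifiers of class $x$ span the whole space. Say that it is *closed* if these vectors and the first $b$ unit vectors are linearly independent.

Let $\mathcal G$ be the event that $l^*$ is defined, both $(l^*,1)$ and $(l^*,-1)$ are open, and each other $l$ has a closed pair. This event depends only on the sampled classes and identifiers, whose law is the same under both priors.

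A set of $D$ independent uniform vectors fails to span $\mathbb F_2^d$ with probability at most $2^{d-D}$. Together with $b$ unit vectors, it is linearly dependent with probability at most $2^{D+b-d}$. By averaging over a uniform choice, we can therefore fix the public vectors so that
$$\Pr(\mathcal G^c)\le\Pr(l^*\text{ is undefined})+o(1).$$

*Tags.* Under either prior, draw independent uniform vectors $\zeta^{l,x}\in\mathbb F_2^{d_{l,x}}$. Let $\zeta^{l,x}_{1:b}$ denote the first $b$ coordinates. The tag of a cluster with class $x$ and identifier $u$ consists of $u$ and, for each $l$, the two items
$$\langle\alpha_u^{l,x},\zeta^{l,x}\rangle\in\mathbb F_2,\qquad\mu_l+\zeta^{l,1}_{1:b}+\zeta^{l,-1}_{1:b}\in\mathbb F_2^b .$$
The number of possible tags is $T=n_02^{L(1+b)}=o(k)$.

Condition on $a$ and on the sampled classes and identifiers, and suppose that $\mathcal G$ holds. The observed items for different $l$ are independent. For $l\ne l^*$, a closed pair supplies a uniform key that is independent of the observed inner products. The law of those items therefore does not depend on $\mu_l$. For $l=l^*$, both keys are determined, so the sample reveals $\mu_{l^*}$.

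*Conclusion.* On $\mathcal G$, the conditional law of the data depends on $a$ and on the choice of prior only through $\mu_{l^*}$. By (6), we can couple the two priors so that the classes and identifiers agree and $a^+$ under $\Pi^+$ equals $a^-$ under $\Pi^-$. The data can then be made equal whenever $\mathcal G$ and (8) hold. Their total variation distance is thus eventually at most $\delta/M$.

Put $\hat a=\sqrt m\,\mu_{l^*}$ on $\mathcal G$, and $\hat a=0$ otherwise. This statistic satisfies the hypothesis of Lemma 2. By Lemma 1(b), the resulting pair is eventually $\varepsilon$-unrankable among populations with $|\Delta|\ge\tau^2\ge1/(20m)$ and $M^{-1}\sum_ih_i^2\le3\tau^2/2$. In those populations each MSE is at most
$$3\tau^2+A^2/(2m)\le A^2/m ,$$
so (3) holds. Since the sequence was arbitrary, the required $B$ exists. ∎
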